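\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\ctO}{\widetilde{\mathcal O}}
\newcommand{\fR}{\mathfrak R}
\newcommand{\ups}{\bm\upsilon}
\newcommand{\bV}{\mathbf V}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\br}{\mathbf r}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\texttt{ParetoElim}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Cube-Root Bayes Regret and Its Optimal Communication Trade-off in Cooperative Multi-Agent Reinforcement Learning}
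\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that share an environment but receive different private rewards can learn Pareto-optimal joint policies by optimizing a random weighting of their rewards in each episode. In linear multi-agent MDPs, the known guarantee for this scheme is $\ctO(\sqrt T)$ cumulative Bayes regret, with a number of communication rounds that grows with the dimension, the horizon and $T$. We determine the optimal exponent of $T$ for every number $R$ of rounds. Suppose that every suboptimal action changes the value of at least one agent by a fixed amount, in either direction. Then the minimax regret is $T^{1/(3-2^{1-R})}$, up to logarithms and polynomial factors in the other parameters. Hence one round gives $\sqrt T$, and $\log\log T$ rounds give $T^{1/3}$, which no amount of communication improves. The same upper bound holds in every linear multi-agent MDP with at least $\log T$ agents after a small random perturbation of the rewards. With no condition at all, the minimax regret is $T^{1/(2-2^{-R})}$.
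\end{abstract}

\section{Introduction}

Cooperating agents often disagree about what is best. Robots that share a task pay different costs, and neighboring traffic signals serve different queues. Such a group has no single optimal policy, and its goal is to learn the Pareto-optimal ones. Each agent sees only its own reward, so learning them requires communication.

\citet{dubey2021} studied this problem for $M$ agents in a linear multi-agent MDP (MMDP) of dimension $d$ and horizon $H$. In each of $T$ episodes a random vector assigns weights to the agents, and the group is scored against the best policy for those weights. They give an optimistic algorithm with $\ctO(\sqrt T)$ regret and $\mathcal O(dH\log(MT))$ communication rounds, or regret of order $T^{1/2+1/(2k)}$ with $(dk+1)H$ rounds. They ask for tight lower bounds on the trade-off between communication and regret.

The rate $\sqrt T$ looks final because it is optimal for one agent. However, the instances that force it contain actions that are nearly identical for \textit{every} agent. When agents disagree about two actions, the actions are nearly tied only for a thin set of weights, which a random draw seldom hits. This suggests the question: \textit{How fast can agents with conflicting rewards learn Pareto-optimal policies, and what is each round of communication worth?}

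\textbf{Contributions}. We answer this question for every number of rounds, at the level of the exponent of $T$. Call an MMDP $\Delta$-\textit{separated} if every suboptimal action raises or lowers some agent's value by at least $\Delta$. The weighted values of different actions may still be arbitrarily close. Theorems~\ref{thm:upper} and~\ref{thm:lower} give matching upper and lower bounds with the following exponents.

\begin{center}
\begin{tabular}{lccccc}
\toprule
Communication rounds & $1$ & $2$ & $3$ & $R$ & $\ge\log_2\log_2T$\\
\midrule
Separated linear MMDPs & $1/2$ & $2/5$ & $4/11$ & $1/(3-2^{1-R})$ & $1/3$\\
All linear MMDPs & $2/3$ & $4/7$ & $8/15$ & $1/(2-2^{-R})$ & $1/2$\\
\bottomrule
\end{tabular}
\end{center}

The upper bounds are attained by a deterministic algorithm, \alg. Its rounds are scheduled in advance, their number does not depend on $d$, $H$ or $M$, and each agent sends $dH$ numbers per round. It does not need to know $\Delta$, and it makes no coverage or reachability assumption. The lower bounds allow messages of any size, and rounds called on the basis of private observations.

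Two consequences follow. First, separation is typical: with at least $\log T$ agents, the upper bounds in the first row hold for every linear MMDP after a small random perturbation of the rewards (Corollary~\ref{cor:smooth}). Second, in a separated MMDP one round suffices to build a library of $T$ policies whose average loss is of order $T^{-1}+T^{-2/(M-1)}$ (Corollary~\ref{cor:library}). The earlier analysis gives $T^{-1/2}+T^{-1/M}$.

Our bounds are tight in $T$ only. The polynomial factors in $d$, $H$, $M$ and $1/\Delta$ are large. Unlike \citet{dubey2021}, we also require a fixed or identically distributed initial state.

\section{Related Work}

Four lines of work are close to ours.

\textbf{Cooperative Reinforcement Learning with Function Approximation}. We use the linear model and least-squares value iteration (LSVI) of \citet{jin2020}. Work following \citet{dubey2021} has concentrated on their other model, in which the agents act in parallel copies of one MDP \citep{min2023,hsu2024,liang2026}. There the regret is of order $\sqrt T$, and the bounds on the number of rounds grow at least linearly in $dH$. \citet{woo2026} use reward diversity across agents as a substitute for exploration in tabular MDPs.

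\textbf{Multi-Objective Learning}. The Bayes regret of random scalarizations was introduced by \citet{paria2020}. Guarantees for reinforcement learning with several objectives have the form of $\sqrt T$ regret or $\eps^{-2}$ sample complexity \citep{wu2021,qiu2024,chen2026,wang2026}. They hold for the worst preference, and so gain nothing from its randomness.

\textbf{Fast Rates}. Logarithmic regret is known when all positive action gaps are bounded away from zero \citep{simchowitz2019,he2021}. This fails as soon as the optimal action depends on the preference. Margin conditions relax it by assuming that small gaps are rare \citep{goldenshluger2009,hu2021}, and a linear margin yields $T^{1/3}$ in online classification with immediate feedback \citep{dekel2012}. We derive a margin condition from the convexity of the optimal value, and we derive it on every small cell of preferences, which is the form needed for few rounds. The argument is a continuous relative of the isolation lemma \citep{mulmuley1987,beier2006}.

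\textbf{Learning with Few Updates}. The second row of our table is the classical exponent for batched bandits \citep{perchet2016,gao2019}. What is new in that row is that it can be attained in linear MMDPs. If all feedback is batched, an MDP requires nearly $H$ batches \citep{zhang2022}. Here only rewards are delayed, as in the bandit model of \citet{yu2026}. Elimination on successively finer cells comes from bandits with covariates \citep{perchet2013,jiang2024}. Our exploration routine combines uncertainty maximization over random contexts \citep{zanette2021}, the use of small-value bounds for reward-free exploration \citep{wagenmaker2022}, and the regression weights of \citet{zhou2022}.

\textbf{Notation}. We write $[n]=\{1,\dots,n\}$, $\|y\|_A=\sqrt{y^\top Ay}$ and $[y]_a^b=\min\{\max\{y,a\},b\}$. We assume $T\ge4$ and $M\ge2$, and put $\iota=\log(2dHMT)$. The symbol $\lesssim$ hides absolute constants, and $\ctO$ also hides powers of $\iota$.

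\section{\alg{} for Multi-Agent MDPs}

\subsection{Linear Multi-Agent MDPs}

An MMDP has a measurable state space $\cS$, a finite joint action space $\cA=\cA_1\times\dots\times\cA_M$, and a horizon $H$. Episodes start at a fixed state $x_1$. A random initial state is modeled by adding one step. At step $h$, the pair $z=(x,a)$ determines the joint law of the next state and the rewards. The next state has law $\bbP_h(\cdot|z)$, and agent $m$ receives a random reward in $[0,1]$ with mean $r_{m,h}(z)$. Write $\br_h=(r_{m,h})_{m\in[M]}$.

\begin{definition}[Linear MMDP]
An MMDP is linear with known features $\phi:\cS\times\cA\to\bbR^d$ if there are unknown signed vector measures $\mu_h$ and unknown vectors $\theta_{m,h}$ such that
\[
\bbP_h(\cdot|z)=\langle\phi(z),\mu_h(\cdot)\rangle,\qquad r_{m,h}(z)=\langle\phi(z),\theta_{m,h}\rangle .
\]
We require $\|\phi(z)\|_2\le1$, $\|\theta_{m,h}\|_2\le\sqrt d$, and $\|\int f\,d\mu_h\|_2\le\sqrt d$ whenever $|f|\le1$.
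\end{definition}

The agent-specific features of \citet{dubey2021} fit this definition after concatenation and rescaling, at a cost polynomial in $M$.

Let $\bV_h^\pi(x),\bQ_h^\pi(z)\in[0,H]^M$ be the vectors of the agents' values under a joint policy $\pi$. A \textit{preference} $\ups$ is a point of the probability simplex in $\bbR^M$. Let $V^\star_{\ups,h}$ and $Q^\star_{\ups,h}$ be the optimal values for the scalar reward $\ups^\top\br_h$. Let $\pi^\star_{\ups}$ be greedy for $Q^\star_{\ups}$, with ties broken in a fixed order. This policy is Pareto-optimal when all weights are positive. Put $\gap_{\ups,h}(x,a)=V^\star_{\ups,h}(x)-Q^\star_{\ups,h}(x,a)$. Telescoping the Bellman equation gives
\begin{equation}\label{eq:pd}
V^\star_{\ups,1}(x_1)-\ups^\top\bV_1^\pi(x_1)=\E_\pi\sum_{h=1}^H\gap_{\ups,h}(z_h).
\end{equation}

\subsection{Bayes Regret and Communication}

Before episode $t$, a preference $\ups_t$ is drawn uniformly from the simplex, independently of the past. All agents observe $\ups_t$ and the pairs $z_h^t=(x_h^t,a_h^t)$. Agent $m$ observes only coordinate $m$ of the realized reward vector $\br_h^t$. Between episodes any agent may call a \textit{round}, in which all agents exchange arbitrary messages. An $R$-round protocol never holds more than $R$ rounds. The cumulative Bayes regret is
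\[
\fR_C(T)=\E\sum_{t=1}^T\Big[V^\star_{\ups_t,1}(x_1)-\sum_{h=1}^H\ups_t^\top\br_h(z_h^t)\Big].
\]

\subsection{Separation and Near-Ties}\label{sec:sep}

\begin{definition}[Separation]
Let $\Delta\in(0,1]$. The pair $(h,x)$ is $\Delta$-separated at $\ups$ if every action $a$ with $\gap_{\ups,h}(x,a)>0$ satisfies
\[
\big\|\bQ_h^{\pi^\star_{\ups}}(x,a)-\bV_h^{\pi^\star_{\ups}}(x)\big\|_\infty\ge\Delta .
\]
Let
\[
\eta(\Delta)=\E_{\ups}\sup_\pi\sum_{h=1}^H\Pr\nolimits_\pi\big[(h,x_h)\text{ is not $\Delta$-separated at }\ups\big].
\]
The MMDP is $\Delta$-separated if $\eta(\Delta)=0$.
\end{definition}

\begin{remark}[Comparison with a Minimum Gap]
For one agent, separation is the usual minimum gap assumption. For several agents it is much weaker. If an action is optimal for one preference and not for another, then by continuity its gap takes arbitrarily small positive values. Separation permits this, provided that the action helps some agents and hurts others. Every finite MMDP is separated for some $\Delta>0$, because it has finitely many deterministic policies.
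\end{remark}

To discretize preferences, use the coordinates $s_i=\upsilon_1+\dots+\upsilon_i$ for $i<M$. The simplex becomes $\{0\le s_1\le\dots\le s_{M-1}\le1\}$. For $w\in\{1,\frac12,\frac14,\dots\}$, a \textit{cell of width $w$} is the intersection of this set with a cube $\prod_i[k_iw,(k_i+1)w)$, where $0\le k_1\le\dots\le k_{M-1}<1/w$ are integers. There are at most $w^{-(M-1)}$ such cells. They partition the simplex up to a null set, and the partitions are nested. Since $\ups^\top\br=r_M+\sum_is_i(r_i-r_{i+1})$, two preferences in the same cell satisfy
\begin{equation}\label{eq:diam}
|(\ups-\ups')^\top\br_h(z)|\le Mw .
\end{equation}

Let $\cT_{h,x}(\eps)$ be the set of preferences at which $(h,x)$ is $\Delta$-separated and some action has gap in $(0,\eps]$. Such near-ties are rare inside every cell, however many actions there are.

\begin{lemma}[Local Isolation]\label{lem:iso}
Let $L=16M^4H/\Delta^2$. For all $h$, $x$, $\eps>0$ and every cell $C$ of width $w$,
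\[
\Pr\big[\ups\in\cT_{h,x}(\eps)\mid\ups\in C\big]\le L\eps/w .
\]
\end{lemma}

\subsection{Algorithm Design}

The algorithm runs in $R+1$ phases separated by rounds. After each round it refines the cells and discards actions that cannot be optimal anywhere in a cell. Between rounds it uses only the public transitions, and steers toward the most uncertain surviving actions.

\textbf{Schedule}. The parameter $p$ equals $2$ for the first row of the table and $1$ for the second. Put
\begin{equation}\label{eq:schedule}
B=T^{1/(1+p-p2^{-R})},\qquad \omega_j=B^{2^{1-j}-1},\qquad n_j=\lceil B\omega_j^{-p}\rceil\qquad(j\in[R+1]).
\end{equation}
Then $\omega_1=1$, $\omega_{j+1}^2=\omega_j/B$, $\omega_j\ge1/B$ and $B\omega_{R+1}^{-p}=T$. Let $w_j$ be the largest power of two not exceeding $\omega_j$. Phase $j$ uses the cells of width $w_j$, which we call \textit{level-$j$} cells. Phase $1$ consists of $J=\lceil\log_2(2HT)\rceil$ \textit{blocks} of $n_1$ episodes. Each later phase $j$ is one block of $n_j$ episodes.

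If $R>\lceil\log_2\log_2T\rceil$, the algorithm first lowers $R$ to this value. This increases $B$ by a factor of at most $2$.

\textbf{Elimination}. Write $\phi_h^t=\phi(z_h^t)$ and
\[
\Lambda_h^t=I+\sum_{\tau<t}\phi_h^\tau(\phi_h^\tau)^\top,\qquad b_h^t(z)=\|\phi(z)\|_{(\Lambda_h^t)^{-1}}\le1 .
\]
Let $\Lambda_h^{[j]}$ and $b_h^{[j]}$ be these quantities just after phase $j$. Each cell $C$ carries functions $\overline Q_h^C$ and $\underline Q_h^C$ with values in $[0,H]$. Their maxima over all actions are $\overline V_h^C$ and $\underline V_h^C$, and both are zero at step $H+1$. The \textit{active} actions are
\[
\cA_h^C(x)=\{a:\overline Q_h^C(x,a)\ge\underline V_h^C(x)\},
\]
or all of $\cA$ if this set is empty. The single level-$1$ cell has $\overline Q_h=H$ and $\underline Q_h=0$.

Let $C'$ be a level-$(j+1)$ cell inside the level-$j$ cell $C$, and let $\ups'$ be a fixed point of $C'$. Summing over all episodes of the first $j$ phases, define
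\[
(\widehat{\mathbb B}_hV)(z)=\phi(z)^\top(\Lambda_h^{[j]})^{-1}\sum_\tau\phi_h^\tau\big[\ups'^\top\br_h^\tau+V(x_{h+1}^\tau)\big].
\]
For $h=H,\dots,1$, set
\begin{equation}\label{eq:elim}
\overline Q_h^{C'}=\Big[\widehat{\mathbb B}_h\overline V_{h+1}^{C'}+\beta b_h^{[j]}+Mw_{j+1}\Big]_0^{\overline Q_h^C},\qquad
\underline Q_h^{C'}=\Big[\widehat{\mathbb B}_h\underline V_{h+1}^{C'}-\beta b_h^{[j]}-Mw_{j+1}\Big]_{\underline Q_h^C}^H .
\end{equation}

\textbf{Exploration}. By Lemma~\ref{lem:iso}, an error $s$ costs about $\min\{s,s^2/w\}$ in a cell of width $w$. The agents therefore explore with the artificial reward $\psi_w(b_h^t)$, where
\[
\psi_w(s)=\frac{s^2}{s+w}.
\]
The optimal value of this reward must be driven far below the usual $t^{-1/2}$ accuracy of LSVI. To do so, each block is given functions $U_h:\cS\to[0,2H]$ that bound the variance of its regression targets.

Consider episode $t$ of a block with width $w$, and let $C\ni\ups_t$ be the current cell. With sums over the earlier episodes \textit{of this block}, put $G_{H+1}^t=0$ and, for $h=H,\dots,1$,
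\begin{align}
\Gamma_h^t&=I+\sum_\tau\phi_h^\tau(\phi_h^\tau)^\top/\nu_h^\tau,\qquad
\nu_h^\tau=\max\big\{U_h(x_h^\tau),\ \|\phi_h^\tau\|_{(\Gamma_h^\tau)^{-1}},\ 1/T\big\},\label{eq:weights}\\
f_h^t(z)&=\phi(z)^\top(\Gamma_h^t)^{-1}\sum_\tau\phi_h^\tau\,G_{h+1}^t(x_{h+1}^\tau)/\nu_h^\tau+\gamma\|\phi(z)\|_{(\Gamma_h^t)^{-1}},\\
G_h^t(x)&=\Big[\max_{a\in\cA_h^C(x)}\big\{\psi_w(b_h^t(x,a))+f_h^t(x,a)\big\}\Big]_0^{\sqrt{2HU_h(x)}}.\label{eq:G}
\end{align}
The joint policy $\pi_t$ takes the first maximizing action in \eqref{eq:G}. We set $\beta=c\,dH\sqrt{R\iota}$ and $\gamma=c\,H(d^2+M)\iota$, where $c$ is a large absolute constant.

\begin{algorithm}[t]
\caption{\alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $T,\phi,H,R,p$. \textbf{Initialize}: $U_h\equiv2H$ for $h\in[H]$.
\FOR{phase $j=1,\dots,R+1$, stopping after episode $T$}
\FOR{each block of the phase}
\FOR{each episode $t$ of the block}
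\STATE Observe $\ups_t$ and find its level-$j$ cell $C$.
\STATE Obtain $\cA^C$ by applying \eqref{eq:elim} along the chain of cells containing $\ups_t$.
\STATE Compute $\pi_t$ by \eqref{eq:weights}--\eqref{eq:G} with $w=w_j$. Each agent plays its coordinate.
\ENDFOR
\STATE If $j=1$, set $U\leftarrow G^t$ for the episode $t$ of the block that minimizes $G_1^t(x_1)$.
\ENDFOR
\STATE If $j\le R$, hold a round: agent $m$ broadcasts $\sum_\tau\phi_h^\tau r_{m,h}^\tau$ for each $h$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

All quantities depend only on public or broadcast data, so every agent computes the same policy. Cells are processed on demand. The running time is polynomial in $d$, $H$, $M$, $T$ and $|\cA|$.

\subsection{Regret Analysis}

The analysis has two parts. The first bounds the regret of \textit{any} choice of surviving actions by the artificial reward still available after the previous phase. The difficulty there is that the states visited depend on the same preference that creates the near-ties. We remove this dependence by dominating all state distributions within a cell by $d$ of them. The second part shows that exploration exhausts the artificial reward. Proofs are in the appendix.

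\begin{theorem}[Regret with $R$ Rounds]\label{thm:upper}
Let $R\ge1$. On every linear MMDP, \alg{} holds at most $R$ rounds and satisfies the following.
\begin{enumerate}
\item[(a)] With $p=2$, for every $\Delta\in(0,1]$,
\[
\fR_C(T)\le\ctO\Big(\frac{d^8H^9M^6}{\Delta^2}\,T^{1/(3-2^{1-R})}\Big)+H\eta(\Delta)T .
\]
\item[(b)] With $p=1$, we have $\fR_C(T)\le\ctO\big(d^6H^6M^2\,T^{1/(2-2^{-R})}\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}[Origin of the Exponent]
Informally, suppose the agents try every action within $\omega$ of optimal. This is an option in about an $\omega$ fraction of episodes, so it costs $\omega^2$ per episode. A regret budget $B$ then pays for $B/\omega^2$ episodes and $B/\omega$ informative samples. After the next round the squared error is $\omega/B$. This is the recursion in \eqref{eq:schedule}, and its fixed point $\omega=1/B$ gives $T=B^3$.
\end{remark}

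The last term in (a) vanishes for separated MMDPs. It is also negligible in the sense of smoothed analysis \citep{spielman2004}.

\begin{corollary}[Smoothed Rewards]\label{cor:smooth}
Take any linear MMDP with $|\cA_i|\le A$ for all $i$, and let $\sigma\in(0,1]$. Draw independent variables $\zeta_{m,h}(i,a_i)$ uniformly from $[0,1]$, once, before learning. Replace each reward $r$ of agent $m$ at step $h$ under action $a$ by
\[
(1-\sigma)r+\frac\sigma M\sum_{i=1}^M\zeta_{m,h}(i,a_i).
\]
Run \alg{} with $p=2$, with indicators of the individual actions appended to $\phi$. Then
\[
\E_\zeta\,\fR_C(T)\le\operatorname{poly}(d,H,M,A,1/\sigma,\log T)\cdot T^{1/(3-2^{1-R})}\cdot T^{2/M}.
\]
The last factor is at most $4$ when $M\ge\log_2T$.
\end{corollary}

\citet{dubey2021} also measure the quality of a final library $\widehat\Pi$ of at most $T$ policies. For a fixed initial state, their criterion is
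\[
\fR_B(T)=\E\Big[V^\star_{\ups,1}(x_1)-\max_{\pi\in\widehat\Pi}\ups^\top\bV_1^\pi(x_1)\Big].
\]

\begin{corollary}[Policy Libraries]\label{cor:library}
In a $\Delta$-separated linear MMDP, $T$ episodes and one round suffice to construct a library with
\[
\fR_B(T)\le\ctO\Big(d^8H^9M^6\Delta^{-2}\big(T^{-1}+T^{-2/(M-1)}\big)\Big).
\]
\end{corollary}

\section{Lower Bounds}

None of the exponents in Theorem~\ref{thm:upper} can be improved, even with two agents and two steps.

\begin{theorem}[Communication--Regret Trade-off]\label{thm:lower}
There is an absolute constant $c_0>0$ for which the following hold. All instances have $M=H=|\cA|=2$.
\begin{enumerate}
\item[(a)] Every protocol, with any amount of communication, has $\fR_C(T)\ge c_0T^{1/3}$ on some $\frac14$-separated linear MMDP with $d=4$. Every $R$-round protocol has
\[
\fR_C(T)\ge c_0(R+1)^{-5}\,T^{1/(3-2^{1-R})}
\]
on some $\frac14$-separated linear MMDP with $d\le10(R+1)^2$.
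\item[(b)] Without separation, both statements hold with the exponents $1/2$ and $1/(2-2^{-R})$.
\end{enumerate}
\end{theorem}

\begin{remark}[Regret Optimality]
Use the second bound when $R\le\log_2\log_2T$ and the first otherwise. On these instances, Theorems~\ref{thm:upper} and~\ref{thm:lower} then agree up to powers of $\log T$, for every $R\ge1$. A constant gap gives logarithmic regret for one agent, but its analogue for two agents does not.
\end{remark}

\begin{remark}[Implicit Communication]
Agents might convey information through their actions, or by declining to call a round. The lower bound allows both. In the hard instances the informed agent has a single action, and there are too many unknown signs for its silence to help.
\end{remark}

\section{Conclusion}

We determined how the Bayes regret of random scalarization in linear MMDPs scales with $T$ for every communication budget. When every suboptimal action matters to some agent, one round yields $\sqrt T$ regret, and $\log\log T$ rounds yield the optimal $T^{1/3}$.

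Several questions remain. The optimal dependence on $d$, $H$, $M$ and $\Delta$ is unknown. Our two regimes use different schedules, and we do not know the cost of adapting between them with a fixed number of rounds. Adversarial initial states and nonlinear scalarizations also lie outside our analysis.

\appendix

\section{Upper Bound Proofs}

\subsection{Proof of Lemma~\ref{lem:iso}}

\begin{proof}
We may assume $\eps\le\Delta/2$, since otherwise the bound exceeds $1$. The function $F(u)=\sup_\pi u^\top\bV_h^\pi(x)$ is convex on $\bbR^M$, and it equals $V^\star_{\ups,h}(x)$ on the simplex.

\noindent\textbf{\underline{Step 1}}. We show that a near-tie makes $F$ bend. Let $\ups\in\cT_{h,x}(\eps)$, and let $a$ have gap in $(0,\eps]$. Put $y=\bV_h^{\pi^\star_{\ups}}(x)$ and $y'=\bQ_h^{\pi^\star_{\ups}}(x,a)$. Both are value vectors of policies started at $(h,x)$.

Some coordinate of $y-y'$ has absolute value at least $\Delta$. The weighted average $\ups^\top(y-y')$ of the coordinates lies in $(0,\Delta/2]$. Hence $v^\top(y-y')\ge\Delta/2$ for some difference $v$ of two standard basis vectors. With $\lambda=4\eps/\Delta$,
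\begin{equation}\label{eq:bend}
F(\ups+\lambda v)+F(\ups-\lambda v)-2F(\ups)\ \ge\ (\ups+\lambda v)^\top y+(\ups-\lambda v)^\top y'-2\ups^\top y\ \ge\ \frac{\lambda\Delta}2-\eps=\eps .
\end{equation}

\noindent\textbf{\underline{Step 2}}. Fix $v$ and a line $u_0+sv$. The function $g(s)=F(u_0+sv)$ is convex and $H$-Lipschitz. Its second difference $g(s+\lambda)+g(s-\lambda)-2g(s)$ is nonnegative. The integral of this difference over $[-N,N]$ equals
\[
\int_N^{N+\lambda}\big(g(s)-g(s-\lambda)\big)ds-\int_{-N}^{-N+\lambda}\big(g(s)-g(s-\lambda)\big)ds\le2H\lambda^2 .
\]
So the set of $s$ at which the second difference is at least $\eps$ has measure at most $2H\lambda^2/\eps=32H\eps/\Delta^2$.

\noindent\textbf{\underline{Step 3}}. Work in the coordinates of Section~\ref{sec:sep}. The cell $C$ is convex, and it contains the $\ell_\infty$ ball of radius $w/(2M)$ around the point $s_i=w(k_i+i/M)$. The direction $v$ has entries in $\{0,\pm1\}$ in these coordinates. Hence $C$ has a chord in direction $v$ of parameter length at least $w/M$.

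Chord length is a nonnegative concave function on the $(M-2)$-dimensional projection of $C$ along $v$. Comparison with a cone shows that its average is at least $1/(M-1)$ times its maximum, and so at least $w/M^2$. By Fubini's theorem and Step 2, the left side of \eqref{eq:bend} is at least $\eps$ on at most a $32M^2H\eps/(\Delta^2w)$ fraction of $C$. Up to sign there are fewer than $M^2/2$ choices of $v$, and a union bound completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The lemmas below concern completed blocks and phases. They hold for any block lengths and any dyadic widths $1=w_1\ge w_2\ge\dots\ge1/(2T)$. We use the following elementary facts. The function $\psi_w(s)=s-w+w^2/(s+w)$ is convex, increasing and $1$-Lipschitz on $s\ge0$. For $k\ge1$,
\begin{equation}\label{eq:psi}
\tfrac12\min\{s,s^2/w\}\le\psi_w(s)\le\min\{s,s^2/w\},\quad
\psi_w(ks)\le k^2\psi_w(s),\quad
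s\le\psi_w(s)+\sqrt{w\psi_w(s)} .
\end{equation}

For a level-$j$ cell $C$, let $\Pi^C$ be the set of deterministic Markov policies that use only active actions. Define
\[
e_h^C(x)=\max_{\pi\in\Pi^C}\E_\pi\Big[\sum_{i\ge h}b_i^{[j]}(z_i)\,\Big|\,x_h=x\Big],\qquad
W^C=\max_{\pi\in\Pi^C}\E_\pi\sum_{h=1}^H\psi_{w_j}\big(b_h^{[j]}(z_h)\big).
\]
By backward induction, one policy attains $e_h^C(x)$ for all $(h,x)$. Put $W_j=\sum_C\Pr[\ups\in C]\,W^C$, where the sum is over level-$j$ cells. We first bound the regret of phase $j+1$ in terms of $W_j$.

\begin{lemma}[Confidence Bounds]\label{lem:conf}
With probability at least $1-1/T$, every backup in \eqref{eq:elim}, for every $j$, $h$ and $C'$, satisfies
\[
\big|\widehat{\mathbb B}_hV-\ups'^\top\br_h-\bbP_hV\big|\le\beta b_h^{[j]}\quad\text{on }\cS\times\cA .
\]
\end{lemma}

\begin{proof}
This is the covering argument of \citet{jin2020}. Unrolling \eqref{eq:elim}, each upper value function is zero or has the form
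\[
x\mapsto\max_a\min_{i\le j}\big[\langle\phi(x,a),y_i\rangle+\|\phi(x,a)\|_{A_i}+Mw_{i+1}\big]_0^H,
\qquad\|y_i\|_2\le2HT,\quad0\preceq A_i\preceq\beta^2I .
\]
The lower value functions have the same form, with a maximum over $i$ and with the last two terms subtracted. We have $|\|\phi\|_A-\|\phi\|_{A'}|\le\|A-A'\|^{1/2}$. Hence this fixed class has a $1/T$-net in the supremum norm whose log-cardinality is $\lesssim Rd^2\log(\beta dHT)$.

Apply Lemma~\ref{lem:selfnorm} at each step $h$ to the transition noise of each net function and to the reward noise of each agent, and take a union bound. The noise in $\ups'^\top\br_h^\tau$ is a convex combination of the agents' noises. Passing from $V$ to the net changes the noise sum by a vector of norm at most $2$. The true coefficient vector has norm at most $2H\sqrt d$, which bounds the ridge bias. By Cauchy--Schwarz, the error is
\[
\lesssim dH\sqrt{R\log(\beta dHMT)}\cdot b_h^{[j]} .
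\]
This is at most $\beta b_h^{[j]}$ once the constant $c$ is large enough.
\end{proof}

\begin{lemma}[Gaps of Active Actions]\label{lem:gap}
Suppose the conclusion of Lemma~\ref{lem:conf} holds through phase $j$. Let $C'\subseteq C$ be cells of levels $j+1$ and $j$. Then $\cA_h^{C'}(x)\subseteq\cA_h^C(x)$. Moreover, for all $\ups\in C'$ and $a\in\cA_h^{C'}(x)$,
\[
\gap_{\ups,h}(x,a)\le8\beta e_h^C(x)+4HMw_{j+1}.
\]
\end{lemma}

\begin{proof}
Write $\delta=Mw_{j+1}$, and omit the superscript $C'$ on value functions. We first show that $\underline Q_h\le Q^\star_{\ups,h}\le\overline Q_h$ for all $\ups\in C'$. Use induction on the level and, within a level, backward induction on $h$. By \eqref{eq:diam} and Lemma~\ref{lem:conf}, the first bracketed expression in \eqref{eq:elim} is at least $\ups^\top\br_h+\bbP_h\overline V_{h+1}\ge Q^\star_{\ups,h}$. In the same way, the second is at most $Q^\star_{\ups,h}$. Clipping preserves these inequalities, since they hold for the parent cell, and it can only shrink the interval. Therefore
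\begin{equation}\label{eq:rec}
\overline Q_h-\underline Q_h\le4\beta b_h^{[j]}+2\delta+\bbP_h(\overline V_{h+1}-\underline V_{h+1}).
\end{equation}

Since $\overline V_h\ge\underline V_h$, any maximizer $\bar a$ of $\overline Q_h(x,\cdot)$ is active. The inclusion of active sets follows from $\overline Q_h\le\overline Q_h^C$ and $\underline V_h\ge\underline V_h^C$.

We have $(\overline V_h-\underline V_h)(x)\le(\overline Q_h-\underline Q_h)(x,\bar a)$. Also $(b_h^{[j]}+\bbP_he_{h+1}^C)(x,a)\le e_h^C(x)$ for $a\in\cA_h^C(x)$. Backward induction in \eqref{eq:rec} now shows that $(\overline V_h-\underline V_h)(x)$, and $(\overline Q_h-\underline Q_h)(x,a)$ for $a\in\cA_h^C(x)$, are at most
\[
4\beta e_h^C(x)+2(H-h+1)\delta .
\]
Finally, if $a\in\cA_h^{C'}(x)$ then $\overline Q_h(x,a)\ge\underline V_h(x)$, and so
\[
\gap_{\ups,h}(x,a)\le\overline V_h(x)-\underline Q_h(x,a)\le(\overline V_h-\underline V_h)(x)+(\overline Q_h-\underline Q_h)(x,a).\qedhere
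\]
\end{proof}

\begin{lemma}[Regret of Surviving Policies]\label{lem:phase}
Suppose the conclusion of Lemma~\ref{lem:conf} holds through phase $j$. For each $\ups$, let $\pi_{\ups}\in\Pi^{C'}$, where $C'$ is the level-$(j+1)$ cell of $\ups$. Then $\rho=\E_{\ups}[V^\star_{\ups,1}(x_1)-\ups^\top\bV_1^{\pi_{\ups}}(x_1)]$ satisfies
\begin{align}
\rho&\le1024\,dH^2L\beta^2\,W_j+128\,dH^3M^2L\,w_{j+1}^2+H\eta(\Delta),\label{eq:second}\\
\rho&\le8\beta H\Big(W_j+\sqrt{Hw_jW_j}\Big)+4H^2Mw_{j+1}.\label{eq:first}
\end{align}
\end{lemma}

\begin{proof}
Let $C$ be the level-$j$ cell of $\ups$. By Lemma~\ref{lem:gap}, $\pi_{\ups}\in\Pi^C$. Put $\eps_h(x)=16\beta e_h^C(x)$ and $\eps'=8HMw_{j+1}$. The action of $\pi_{\ups}$ at $(h,x)$ has gap at most $\max\{\eps_h(x),\eps'\}$. Its gap is therefore at most
\[
\eps_h(x)\,\mathbf 1\{\ups\in\cT_{h,x}(\eps_h(x))\}
+\eps'\,\mathbf 1\{\ups\in\cT_{h,x}(\eps')\}
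+H\,\mathbf 1\{(h,x)\text{ is not $\Delta$-separated at }\ups\}.
\]
We insert this in \eqref{eq:pd}. The third term contributes at most $H\eta(\Delta)$.

\noindent\textbf{\underline{Step 1}}. For the first term, fix $h$ and condition on $\ups\in C$. By Lemma~\ref{lem:dom}, there are at most $d$ policies $\pi_i\in\Pi^C$ such that the law of $x_h$ under $\pi_{\ups}$ is at most twice the sum of its laws under the $\pi_i$. Neither these policies nor $\eps_h$ depend on the position of $\ups$ in $C$. We may thus average over $\ups$ first. By Lemma~\ref{lem:iso} and \eqref{eq:psi}, the contribution is at most
\[
2\sum_i\E_{\pi_i}\big[\eps_h(x_h)\min\{1,L\eps_h(x_h)/w_j\}\big]
\le4L(16\beta)^2\sum_i\E_{\pi_i}\psi_{w_j}\big(e_h^C(x_h)\big).
\]
Let $\bar\pi\in\Pi^C$ attain $e^C$. By \eqref{eq:psi} and Jensen's inequality,
\[
\psi_{w_j}(e_h^C(x))\le H^2\psi_{w_j}\big(e_h^C(x)/H\big)\le H\,\E_{\bar\pi}\Big[\sum_{l\ge h}\psi_{w_j}\big(b_l^{[j]}(z_l)\big)\,\Big|\,x_h=x\Big].
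\]
The policy that follows $\pi_i$ before step $h$ and $\bar\pi$ from then on belongs to $\Pi^C$. Hence $\E_{\pi_i}\psi_{w_j}(e_h^C(x_h))\le HW^C$. Summing over $i$ and $h$, and averaging over $C$, gives the first term of \eqref{eq:second}.

\noindent\textbf{\underline{Step 2}}. For the second term, apply Lemma~\ref{lem:dom} to the set of all policies. Then apply Lemma~\ref{lem:iso} to the whole simplex, which is the cell of width $1$. The contribution is at most $2dHL\eps'^2$. This proves \eqref{eq:second}.

\noindent\textbf{\underline{Step 3}}. For $\pi\in\Pi^C$ we have $\E_\pi e_h^C(x_h)\le e_1^C(x_1)$. The last inequality of \eqref{eq:psi} and Cauchy--Schwarz give $e_1^C(x_1)\le W^C+\sqrt{Hw_jW^C}$. Now \eqref{eq:first} follows from Lemma~\ref{lem:gap}, \eqref{eq:pd} and Jensen's inequality.
\end{proof}

It remains to bound $W_j$. Call functions $U_h:\cS\to[0,2H]$, with $U_{H+1}=0$, an \textit{envelope at episode $t$} if for all $h,x,a$ and all policies $\pi$,
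\begin{equation}\label{eq:env}
\bbP_hU_{h+1}(x,a)\le U_h(x),\qquad
\E_\pi\Big[\sum_{i\ge h}\psi_1(b_i^t(z_i))\,\Big|\,x_h=x\Big]\le U_h(x).
\end{equation}
The initial choice $U_h\equiv2H$ is an envelope. Since $b_h^t$ is nonincreasing in $t$, an envelope remains one at all later episodes.

\begin{lemma}[Weighted Concentration]\label{lem:weighted}
Condition on the history before a block, and suppose $U$ is an envelope at its start. With probability at least $1-1/(2T^2)$, for all $h$ and all episodes $t$ of the block,
\[
\bbP_hG_{h+1}^t\le f_h^t\le\bbP_hG_{h+1}^t+2\gamma\|\phi\|_{(\Gamma_h^t)^{-1}} .
\]
\end{lemma}

\begin{proof}
Fix $h$, and omit it from $\phi^\tau$, $\nu^\tau$ and $\Gamma^\tau$.

\noindent\textbf{\underline{Step 1}}. Fix a function $G$ with $0\le G\le\sqrt{2HU_{h+1}}$, and let $\xi_\tau=G(x_{h+1}^\tau)-\bbP_hG(z_h^\tau)$. Then $|\xi_\tau|\le2H$. By \eqref{eq:env}, its conditional variance is at most $2HU_h(x_h^\tau)\le2H\nu^\tau$. For a fixed $y\in\bbR^d$, put
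\[
Y_\tau=\frac{\langle y,\phi^\tau\rangle\,\xi_\tau}{\nu^\tau}\,\mathbf 1\{\|y\|_{\Gamma^{\tau+1}}\le2\}.
\]
The matrix $\Gamma^{\tau+1}$ is known before $x_{h+1}^\tau$ is drawn, so these are martingale differences. When the indicator is $1$,
\[
|\langle y,\phi^\tau\rangle|\le\|y\|_{\Gamma^\tau}\|\phi^\tau\|_{(\Gamma^\tau)^{-1}}\le2\nu^\tau .
\]
Hence $|Y_\tau|\le4H$. The indicators equal $1$ on an initial segment of the block, and on that segment $\sum_\tau\langle y,\phi^\tau\rangle^2/\nu^\tau\le4$. So the conditional variances sum to at most $8H$. By Lemma~\ref{lem:freedman}, for $\delta\le1/2$, all partial sums of the $Y_\tau$ are $\lesssim H\log(1/\delta)$ with probability at least $1-\delta$.

\noindent\textbf{\underline{Step 2}}. Take a union bound over $y$ in a $1/(4T)$-net of the Euclidean unit ball. Let $X=\sum_{\tau<t}\phi^\tau\xi_\tau/\nu^\tau$. Choose $y^\ast$ with $\|y^\ast\|_{\Gamma^t}=1$ and $\langle y^\ast,X\rangle=\|X\|_{(\Gamma^t)^{-1}}$. Since $I\preceq\Gamma^t\preceq4T^2I$, some net point $y$ has $\|y-y^\ast\|_{\Gamma^t}\le1/2$. For this $y$ all indicators before $t$ equal $1$, and therefore
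\[
\|X\|_{(\Gamma^t)^{-1}}\le2\langle y,X\rangle\lesssim H\big(d\iota+\log(1/\delta)\big).
\]

\noindent\textbf{\underline{Step 3}}. Each $G_{h+1}^t$ is zero or has the form
\[
x\mapsto\Big[\max_{a\in\cA_{h+1}^C(x)}\big\{\psi_w(\|\phi\|_A)+\langle\phi,u\rangle+\|\phi\|_{A'}\big\}(x,a)\Big]_0^{\sqrt{2HU_{h+1}(x)}},
\]
with $0\preceq A\preceq I$, $0\preceq A'\preceq\gamma^2I$ and $\|u\|_2\le2HT^2$. The active sets and $U$ are fixed by the conditioning, and there are at most $(2T)^M$ cells. So this class contains a $T^{-2}$-net of itself with log-cardinality $\lesssim(d^2+M)\log(\gamma dHT)$. Passing to the net changes $X$ by a vector of norm at most $2$. The ridge bias is at most $2H\sqrt d$. A union bound over the net and over $h$ shows that the regression error is
\[
\lesssim H(d^2+M)\log(\gamma dHT)\cdot\|\phi\|_{(\Gamma^t)^{-1}} .
\]
This is at most $\gamma\|\phi\|_{(\Gamma^t)^{-1}}$ when $c$ is large enough.
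\end{proof}

For an episode $t$ in a block of width $w$, and a cell $C$ of the current level, define
\[
W_h^{t,C}(x)=\max_{\pi\in\Pi^C}\E_\pi\Big[\sum_{i\ge h}\psi_w(b_i^t(z_i))\,\Big|\,x_h=x\Big].
\]
Let $C_t$ be the cell containing $\ups_t$. Put $K=c_1\gamma^2H^2d\iota=\ctO(d^5H^4M^2)$, where $c_1$ is a large absolute constant.

\begin{lemma}[Progress in One Block]\label{lem:block}
Condition on the history before a block of $n$ episodes with width $w$. Suppose $U$ is an envelope at its start, and let $u=U_1(x_1)$. With probability at least $1-T^{-2}$:
\begin{enumerate}
\item[(i)] $G_h^t\ge W_h^{t,C_t}$ for all $t$ and $h$;
\item[(ii)] $\frac1n\sum_tG_1^t(x_1)\le K/(nw)+\sqrt{Ku/n}$;
\item[(iii)] if the block lies in phase $1$, then each $G^t$ is an envelope at episode $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume the conclusion of Lemma~\ref{lem:weighted}.

(i) For $b\le1$ we have $\psi_w(b)\le b\le\sqrt{2\psi_1(b)}$. By Cauchy--Schwarz and \eqref{eq:env}, $W_h^{t,C_t}\le\sqrt{2HU_h}$. By backward induction and $f_h^t\ge\bbP_hG_{h+1}^t$, the maximum in \eqref{eq:G} is also at least $W_h^{t,C_t}$. Hence so is its clipped value.

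(ii) The maximum in \eqref{eq:G} is nonnegative, so clipping cannot increase it. Let $s_h^t(z)=\|\phi(z)\|_{(\Gamma_h^t)^{-1}}\le1$. Unrolling along $\pi_t$ gives
\begin{equation}\label{eq:unroll}
G_1^t(x_1)\le\E_{\pi_t}\sum_h\big[\psi_w(b_h^t(z_h))+2\gamma s_h^t(z_h)\big].
\end{equation}
We first bound the realized sums for a fixed $h$. By \eqref{eq:psi} and Lemma~\ref{lem:potential}, $\sum_t\psi_w(b_h^t(z_h^t))\lesssim d\iota/w$.

Write $s_t=s_h^t(z_h^t)$ and $S=\sum_ts_t$. Since $s_t^2/\nu_h^t\le s_t\le1$, Lemma~\ref{lem:potential} applied to $\phi_h^t/\sqrt{\nu_h^t}$ gives $\sum_ts_t^2/\nu_h^t\lesssim d\iota$. By Cauchy--Schwarz and \eqref{eq:weights},
\[
S^2\lesssim d\iota\sum_t\nu_h^t\le d\iota\Big(\sum_tU_h(x_h^t)+S+1\Big).
\]
By \eqref{eq:env}, $U_h(x_h)$ is a supermartingale in $h$ under every policy. Its mean is thus at most $u$, and Lemma~\ref{lem:freedman} gives $\sum_tU_h(x_h^t)\lesssim nu+H\iota$. It follows that
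\[
S\lesssim\sqrt{d\iota(nu+H\iota)}+d\iota .
\]
By Lemma~\ref{lem:freedman} again, the sums of the conditional means of $\psi_w(b_h^t(z_h^t))$ and of $s_t$ are at most twice the realized sums plus $\mathcal O(\iota)$. We give each of these $3H$ applications failure probability $1/(6HT^2)$. Summing \eqref{eq:unroll} over the block,
\[
\sum_tG_1^t(x_1)\lesssim\frac{dH\iota}{w}+\gamma H\sqrt{d\iota\,nu}+\gamma H\iota\big(\sqrt{dH}+d\big).
\]
This implies (ii) when $c_1$ is large enough.

(iii) In phase $1$ all actions are active and $w=1$. So (i) gives the second condition in \eqref{eq:env}. For the first, we have $\bbP_hG_{h+1}^t(x,a)\le f_h^t(x,a)$, which is at most the maximum in \eqref{eq:G}. By Jensen's inequality, we also have $\bbP_hG_{h+1}^t(x,a)\le\sqrt{2H\,\bbP_hU_{h+1}(x,a)}\le\sqrt{2HU_h(x)}$. Hence $\bbP_hG_{h+1}^t(x,a)\le G_h^t(x)$. Finally, $0\le G_h^t\le2H$.
\end{proof}

\begin{lemma}[Remaining Uncertainty]\label{lem:W}
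With probability at least $1-1/T$, every completed phase $j$ satisfies
\[
W_j\lesssim K\Big(\frac1{n_jw_j}+\frac1{\sqrt{n_1n_j}}\Big).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:block} to the blocks in order. In phase $1$, each block replaces an envelope with $U_1(x_1)=u$ by an envelope with value at most
\[
\frac K{n_1}+\sqrt{\frac{Ku}{n_1}}\le\frac u2+\frac{3K}{2n_1}.
\]
After $J$ blocks, $u\le2H\cdot2^{-J}+3K/n_1\le4K/n_1$. By \eqref{eq:env}, $W_1\le u$.

Let $j\ge2$. The block uses the envelope just constructed. Given the past, the variable $W_1^{t,C_t}(x_1)\in[0,H]$ has mean $\sum_C\Pr[\ups\in C]\,W_1^{t,C}(x_1)$. This mean is at least $W_j$, because $b_h^t\ge b_h^{[j]}$. Lemmas~\ref{lem:freedman} and~\ref{lem:block} give
\[
n_jW_j\lesssim\sum_tW_1^{t,C_t}(x_1)+H\iota\le\sum_tG_1^t(x_1)+H\iota\lesssim\frac K{w_j}+K\sqrt{\frac{n_j}{n_1}} .
\]
We give this use of Lemma~\ref{lem:freedman} failure probability $T^{-2}$. It is not needed when $n_j=1$, since $W_j\le H$. Each block therefore fails with probability at most its length times $T^{-2}$, and these probabilities sum to at most $1/T$.
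\end{proof}

The theorem follows by combining Lemmas~\ref{lem:phase} and~\ref{lem:W}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Phase $1$ costs at most $HJn_1=\ctO(HB)$. Consider an episode $t$ of phase $j+1$. The event that Lemmas~\ref{lem:conf} and~\ref{lem:W} hold through phase $j$ is determined before this episode. It fails with probability at most $2/T$, so failures contribute at most $2H$ to the total regret. On this event, condition on the past. Then $\pi_t$ is a function of $\ups_t$ that uses only active actions, and Lemma~\ref{lem:phase} applies.

(a) For $p=2$ we have $n_j\ge B/\omega_j^2$ and $w_j\ge\omega_j/2$. Lemma~\ref{lem:W} gives $W_j\lesssim K\omega_j/B=K\omega_{j+1}^2$. Apart from the term $H\eta(\Delta)$, the bound \eqref{eq:second} on the regret per episode is
\[
\lesssim dH^2L\big(\beta^2K+HM^2\big)\,\omega_{j+1}^2=\ctO\big(d^8H^9M^6\Delta^{-2}\big)\,\omega_{j+1}^2 .
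\]
The phase has at most $2B/\omega_{j+1}^2$ episodes. Summing over the at most $\lceil\log_2\log_2T\rceil$ later phases proves (a).

(b) For $p=1$, Lemma~\ref{lem:W} gives $W_j\lesssim K/B\le K\omega_{j+1}$ and $w_jW_j\lesssim K\omega_{j+1}^2$. By \eqref{eq:first}, the regret per episode is
\[
\lesssim(\beta HK+H^2M)\,\omega_{j+1}=\ctO(d^6H^6M^2)\,\omega_{j+1}.
\]
The phase has at most $2B/\omega_{j+1}$ episodes, and summing over phases proves (b).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:smooth}}

\begin{proof}
Append the indicators of the individual actions to $\phi$, scaled by $M^{-1/2}$. Divide the result by $\sqrt2$, and pad it with zeros to dimension $2(d+MA)$. The perturbed MMDP is linear in these features.

Fix $\ups$, $h$, $x$ and two joint actions $a,a'$ with $a_i\ne a_i'$. After step $h$, the policy $\pi^\star_{\ups}$ and its values depend only on the perturbations at later steps. Condition on all perturbations except $\zeta_{m,h}(i,a_i)$ for $m\in[M]$. The $M$ coordinates of $\bQ_h^{\pi^\star_{\ups}}(x,a)-\bQ_h^{\pi^\star_{\ups}}(x,a')$ are then independent, and each is uniform on an interval of length $\sigma/M$. They all lie in $(-\Delta,\Delta)$ with probability at most $(2M\Delta/\sigma)^M$.

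There are at most $A^{2M}$ pairs of actions. With $\Delta=\sigma T^{-1/M}/(2MA^2)$, the pair $(h,x)$ therefore fails to be $\Delta$-separated at $\ups$ with probability at most $1/T$. By Lemma~\ref{lem:dom}, all laws of $x_h$ are dominated by one measure of mass at most $2d$, which does not depend on the rewards. Hence $\E_\zeta\eta(\Delta)\le2dH/T$. Now apply Theorem~\ref{thm:upper}(a).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:library}}

\begin{proof}
The claim is trivial if $T<J$. Otherwise run phase $1$ with $n_1=\lfloor T/J\rfloor$, and hold one round. Let $w_2$ be the smallest power of two that is at least $T^{-1/(M-1)}$. There are at most $T$ level-$2$ cells. Put one policy from $\Pi^{C'}$ in the library for each such cell $C'$. Lemma~\ref{lem:W} gives $W_1=\ctO(K/T)$, and \eqref{eq:second} gives the stated bound. The failure events add at most $2H/T$.
\end{proof}

\section{Lower Bound Proofs}

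\subsection{The Hard Instances}

We treat (a) and (b) together, with $p=2$ and $p=1$ respectively. Put $D=1/4$ if $p=2$, and $D=0$ if $p=1$.

Agent $1$ has two actions, \textit{safe} and \textit{risky}, and agent $2$ has one action. Step $1$ gives no reward and leads to one of $N$ states, uniformly at random. At step $2$ in state $x$, the rewards are as follows, where $|\theta_x|\le1/8$ is unknown.
\begin{center}
\begin{tabular}{lcc}
\toprule
& Agent 1 & Agent 2\\
\midrule
safe & $1/2$ & $\mathrm{Bernoulli}(1/2)$\\
risky & $1/2-D$ & $\mathrm{Bernoulli}(1/2+\theta_x)$\\
\bottomrule
\end{tabular}
\end{center}
With one-hot features this is a linear MMDP with $d=2(N+1)$. It is $\frac14$-separated when $p=2$.

Write $\ups=(s,1-s)$, so that $s$ is uniform on $[0,1]$. The advantage of risky over safe is $(1-s)\theta_x-sD$. The regret is the expected sum of the gaps of the chosen actions. If $|\theta_x|=\eps$, call a visit to $x$ \textit{critical} when $s\le\eps^{p-1}/2$. In a critical visit the advantage has the sign of $\theta_x$, and the wrong action has gap at least $\eps/2$.

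By a \textit{history} we mean all observations of both agents, all messages, and all internal random bits, which we may assume are drawn at the start.

\begin{lemma}[Information Bought by Regret]\label{lem:info}
Let $\theta^0$ vanish on a set $\mathcal X$ of states, and suppose a protocol has regret at most $B$ under $\theta^0$. Let $\omega\in(0,1]$. Let $\theta$ agree with $\theta^0$ outside $\mathcal X$, and satisfy $|\theta_x|=\alpha\sqrt{\omega/B}\le1/8$ on $\mathcal X$. For $t\le B\omega^{-p}$, the laws under $\theta^0$ and $\theta$ of the history before episode $t+1$ are within $4\alpha$ in total variation.
\end{lemma}

\begin{proof}
Let $Z$ count the risky actions in $\mathcal X$ during the first $t$ episodes. If $p=1$, then $Z\le B/\omega$. Let $p=2$. The expected number of these episodes with $s\le\omega$ is at most $t\omega\le B/\omega$. Under $\theta^0$, every other action counted by $Z$ has gap at least $\omega/4$, so there are at most $4B/\omega$ of them in expectation. In both cases $\E_{\theta^0}Z\le5B/\omega$.

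For $|\eps|\le1/8$, the relative entropy of $\mathrm{Bernoulli}(1/2)$ with respect to $\mathrm{Bernoulli}(1/2+\eps)$ is at most $4\eps^2$. By the chain rule, the relative entropy between the two histories is at most $20\alpha^2$. Pinsker's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
In each step we may assume that the protocol has regret at most $B$ for every $\theta$, since otherwise there is nothing to prove.

\noindent\textbf{\underline{Step 1}} (unlimited communication). Take $N=1$, $B=T^{1/(1+p)}$, $\omega=1/B$, $\alpha=1/16$ and $\eps=\alpha/B$. Let $\theta=\pm\eps$ with a uniform sign. Since $T=B\omega^{-p}$, Lemma~\ref{lem:info} shows that the history before any episode is within $1/4$ of its law under $\theta^0=0$. The preference is independent of this history. So in a critical visit the action is wrong with probability at least $1/4$. The average regret is at least
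\[
T\cdot\frac{\eps^{p-1}}2\cdot\frac14\cdot\frac\eps2=\frac{\alpha^pB}{16}.
\]

\noindent\textbf{\underline{Step 2}} (construction for $R$ rounds). Take $B$ and $\omega_j$ from \eqref{eq:schedule}, without lowering $R$, and put $q=R+1$. We may assume $B\ge c_2q^5$ for a large constant $c_2$. Otherwise the claimed bound is at most a constant, and it follows from Step 1.

Let $k=\lceil\log_2(8q)\rceil\le4q$ and $\alpha=1/(32q)$. Use $N=qk\le4q^2$ states, divided into groups $\mathcal X_0,\dots,\mathcal X_R$ of size $k$. For $x\in\mathcal X_j$, let $\theta_x=\pm\eps_j$, where $\eps_j=\alpha\omega_{j+1}$ and the signs are independent and uniform. Put
\[
t_0=0,\qquad t_j=\lfloor jB\omega_j^{-p}/q\rfloor\quad(j\in[q]),\qquad I_j=\{t_j+1,\dots,t_{j+1}\}.
\]
The intervals $I_0,\dots,I_R$ partition $[T]$, and
\[
|I_j|\ge B\omega_{j+1}^{-p}/q-1\ge B\omega_{j+1}^{-p}/(2q).
\]

Assign each round to the episode that it follows. There are at most $R$ rounds, so in every run some interval contains none.

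For each $j$, define the \textit{silent run} on $I_j$ as the sequence of actions that agent $1$ would take if no round occurred in $I_j$. If agent $1$ would itself call a round, it plays safe from then on in the silent run. The rewards of agent $1$ are determined by its actions, and agent $2$ has only one action. So the silent run is a function of the history before $I_j$ and of the states and preferences during $I_j$. Those states and preferences are independent of the earlier history and of $\theta$.

Let $X_j$ be the sum of the gaps in the silent run. On an interval without a round, the silent run is the actual run. The actual sum of gaps is therefore at least $\min_jX_j$.

\noindent\textbf{\underline{Step 3}} (all silent runs are costly). For $x\in\mathcal X_j$, guess that $\theta_x>0$ if the silent run on $I_j$ plays risky in a majority of its critical visits to $x$. Otherwise guess that $\theta_x<0$.

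Suppose the history before $I_j$ were generated with $\theta$ set to zero on $\mathcal X_j$. Then the $k$ guesses would be independent of the $k$ signs, and all would be correct with probability $2^{-k}$. For $j\ge1$, Lemma~\ref{lem:info} applies with $\omega=\omega_j$, because $\eps_j=\alpha\sqrt{\omega_j/B}$ and $t_j\le B\omega_j^{-p}$. For $j=0$ there are no earlier observations. In the true experiment, all $k$ guesses are thus correct with probability at most $2^{-k}+4\alpha\le1/(4q)$. So with probability at least $3/4$, every group contains a wrong guess.

The number of critical visits to $x\in\mathcal X_j$ during $I_j$ is binomial, with mean
\[
m_j=\frac{|I_j|\,\eps_j^{p-1}}{2N}\ge\frac{\alpha B}{4qN}\ge\frac{c_2q}{512}.
\]
It falls below $m_j/2$ with probability at most $e^{-m_j/8}$. When $c_2$ is large, all $N$ counts are at least half their means with probability at least $3/4$.

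Both events hold with probability at least $1/2$. In that case, for every $j$, the silent run takes the wrong action in at least $m_j/4$ critical visits to $\mathcal X_j$. Hence
\[
X_j\ge\frac{m_j\eps_j}8=\frac{|I_j|\,\eps_j^p}{16N}\ge\frac{\alpha^pB}{32qN}\ge\frac{B}{2^{17}q^5}.
\]
The regret averaged over the signs is at least $B/(2^{18}q^5)$, so the same bound holds for some choice of signs.
\end{proof}

\section{Auxiliary Results}

The first lemma is the barycentric spanner argument of \citet{awerbuch2008}.

\begin{lemma}[Domination]\label{lem:dom}
Fix a linear MMDP, a step $h$ and a nonempty set $\Pi$ of policies. Let $\lambda^\pi$ be the law of $x_h$ under $\pi$. There are $k\le d$ policies $\pi_1,\dots,\pi_k\in\Pi$ such that $\lambda^\pi\le2\sum_i\lambda^{\pi_i}$ for all $\pi\in\Pi$.
\end{lemma}

\begin{proof}
For $h=1$ all the laws coincide. For $h>1$ they form a bounded subset of the span of the $d$ coordinates of $\mu_{h-1}$. Let $k$ be the dimension of their own span, and fix a basis of it. Choose $k$ of the laws whose determinant is at least half the supremum in absolute value. By Cramer's rule, every $\lambda^\pi$ is a combination of these with coefficients in $[-2,2]$. The claim follows because the measures are nonnegative.
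\end{proof}

\begin{lemma}[Self-Normalized Bound, Theorem 1 of \citealp{abbasi2011}]\label{lem:selfnorm}
Let $\phi_\tau\in\bbR^d$ be predictable with $\|\phi_\tau\|_2\le1$, and let $\xi_\tau$ be martingale differences with $|\xi_\tau|\le a$. Put $\Lambda_t=I+\sum_{\tau\le t}\phi_\tau\phi_\tau^\top$. With probability at least $1-\delta$, for all $t$,
\[
\Big\|\sum_{\tau\le t}\phi_\tau\xi_\tau\Big\|_{\Lambda_t^{-1}}^2\le a^2\big(d\log(1+t)+2\log(1/\delta)\big).
\]
\end{lemma}

\begin{lemma}[Elliptical Potential, Lemma 11 of \citealp{abbasi2011}]\label{lem:potential}
Let $y_1,\dots,y_n\in\bbR^d$ have norm at most $\ell$, and put $\Lambda_t=I+\sum_{\tau<t}y_\tau y_\tau^\top$. Then
\[
\sum_{t\le n}\min\{1,\|y_t\|_{\Lambda_t^{-1}}^2\}\le2d\log(1+n\ell^2).
\]
\end{lemma}

\begin{lemma}[Martingale Bounds]\label{lem:freedman}
Let $Y_t$ be martingale differences with $|Y_t|\le a$, whose conditional variances always sum to at most $v$. With probability at least $1-\delta$, all their partial sums are at most $\sqrt{2v\log(1/\delta)}+a\log(1/\delta)$.

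Let $X_1,\dots,X_n\in[0,a]$ be adapted, with conditional means $\bar X_t$. Each of the inequalities
\[
\sum_tX_t\le2\sum_t\bar X_t+2a\log(1/\delta),\qquad\sum_t\bar X_t\le2\sum_tX_t+2a\log(1/\delta)
\]
holds with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The first claim is the inequality of \citet{freedman1975}. For the second, convexity bounds the conditional mean of $e^{\pm X_t/a}$ by $\exp((e^{\pm1}-1)\bar X_t/a)$. Apply Markov's inequality to the two resulting supermartingales.
\end{proof}

\end{document}
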